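# Sharp Sensitivity Bounds for Weak Supervision with Near-Duplicate Labeling Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian Balsubramani-Freund (BBF) label model is consistent, but its prediction changes when labeling functions (LFs) are duplicated. We determine how far this defect can be repaired. Consider any label model for $K$ classes and non-abstaining LFs whose output reproduces the LF accuracies to within $\epsilon\le 1/(160K)$. Suppose LFs may be added or removed without limit, each differing from another LF on at most a $\delta$ fraction of the data. We show that the best possible worst-case change in the output, in total variation, has order $\min\{1,\sqrt{\delta\log K/\epsilon}\}$. If instead a list of $W\ge\max\{K,64\log_2^2(1/\epsilon)\}$ LFs is fixed and its accuracies move by $\delta$, the best possible change has order

$$\min\Big\{1,\ \sqrt{\delta\log K/\epsilon},\ (\delta/\epsilon)\sqrt{\log K\log W}\Big\}.$$

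Each rate is attained by replacing BBF's independent priors with one pooled log-concave prior. In contrast, already for two classes, BBF and its frequentist counterpart have sensitivity polynomial in $W$ when $\delta$ is small.

## 1 Introduction

In programmatic weak supervision, a *label model* turns the votes of noisy *labeling functions* (LFs) into labels for a dataset. LFs are cheap to write and often resemble each other. Two keyword rules may differ by one word, and two classifiers by a threshold. One would like the labels to depend little on such choices.

An [2025] proposed Bayesian Balsubramani-Freund (BBF), which maximizes entropy plus one log-prior for each LF's accuracy. Its modified posterior is log-concave, its prediction lies in an exponential family, and it is consistent as the priors concentrate on the true accuracies. That paper also notes that duplicate LFs alter the prediction and enlarge its error bound. Exact duplicates stop mattering only in the limit where the accuracies are matched exactly.

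It is easy to delete exact duplicates, so the real question concerns near-duplicates. We ask how stable a label model can be if it must match the accuracies to within $\epsilon$. This fit error is what drives BBF's consistency proof and its convergence bound. Our results assume that LFs do not abstain. The lower bounds also assume $\epsilon\le1/(160K)$ and, for lists of fixed length, $W\ge\max\{K,64\log_2^2(1/\epsilon)\}$.

1. (Near-Duplicates) When the number of LFs is unrestricted, the optimal sensitivity to $\delta$-near-duplicates is $\Theta(\min\{1,\sqrt{\delta\log K/\epsilon}\})$. The lower bound holds for all label models, even when the true labels stay fixed and the accuracies are supplied exactly.
2. (Dependence on the Number of LFs) We find the optimal sensitivity to changes in the accuracies, up to absolute constants, jointly in $\delta,\epsilon,K,W$. For fixed $\epsilon$ and $K$ it is $\Theta(\min\{\sqrt\delta,\delta\sqrt{\log W}\})$. The same order is then optimal for replacing each LF by a near-duplicate.
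3. (An Optimal Method) A pooled prior attains these rates. It keeps BBF's log-concavity and form of solution, and has a convergence bound that duplicates do not enlarge.
4. (Separation) For two classes and fixed $\epsilon$, BBF pays $\sqrt W/\log W$ in place of $\sqrt{\log W}$. The Balsubramani-Freund model (BF) pays $\sqrt W$.

## 2 Related Work

Adversarial label models select a labeling using a polytope cut out by accuracy constraints [Balsubramani and Freund, 2015]. An and Dasgupta [2024] and An [2025] bound the distance from the BF and BBF predictions to the best member of an exponential family. Those bounds concern particular models and depend on the weights of the instance. Arachie and Huang [2019] point out that constraint-based models tolerate redundant LFs, and Cachay et al. [2021] study duplication experimentally. We know of no earlier bound on near-duplicate sensitivity that applies to all label models. Invariance to exact copies has been studied in voting [Tideman, 1987] and in the evaluation of agents [Balduzzi et al., 2018].

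The closest mathematical work concerns Lipschitz selection from convex sets. In $d$ Euclidean dimensions, the best Lipschitz constant for the Hausdorff metric has order $\sqrt d$ [Lindenstrauss, 1964; Przesławski and Yost, 1989]. Here the selection is approximate, the constraints must come from LFs, and the answer depends on their number instead of the dimension. Epasto et al. [2020] study a related tradeoff between approximation and smoothness for soft-max functions.

We use several known ideas. Our lower bound compares edges of a hypercube, as in Enflo [1969] and in fingerprinting arguments from differential privacy [Dwork et al., 2015]. It amplifies precision by a doubling chain of the kind found in ill-conditioned sign matrices [Alon and Vu, 1997]. Our method is an instance of generalized maximum entropy [Dudík et al., 2007] with log-sum-exp smoothing [Nesterov, 2005]. Its square-root bound is the usual strong-concavity argument. The analysis of BF uses Maurey's sampling argument [Pisier, 1981].

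## 3 Preliminaries

There are $N$ datapoints, $K\ge2$ classes, and a list $\mathbf h=(h_1,\dots,h_W)$ of LFs $h_w:[N]\to[K]$. A labeling $z\in\Delta_K^N$ gives each datapoint a distribution over classes. It is *hard* if all these distributions are point masses. It induces accuracies

$$(Az)_w=\frac1N\sum_{i}z_{i,h_w(i)}.$$

The true labeling is $\eta$, and $b=A\eta$. A class frequency is the accuracy of a constant LF, so it needs no separate treatment.

Write $H(z)=-\frac1N\sum_{ij}z_{ij}\log z_{ij}$ for the average entropy. We compare labelings by

$$D(z,z')=\frac1N\sum_i\mathrm{KL}(z_i,z_i'),\qquad \mathrm{TV}(z,z')=\frac1{2N}\|z-z'\|_1 .$$

Pinsker's and Jensen's inequalities give $D\ge2\,\mathrm{TV}^2$. The exponential family $\mathcal G$ consists of the labelings

$$g^\theta_{ij}\propto\exp\Big(\sum_w\theta_w\mathbf 1(h_w(i)=j)\Big),\qquad\theta\in\mathbb R^W.$$

The target of consistency is $g^*$, the maximum entropy labeling with $Ag^*=b$. Logarithms are natural unless marked, and $c,C$ denote positive absolute constants.

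### 3.1 BF and BBF

BF with width $\epsilon$ maximizes $H(z)$ subject to $\|Az-b\|_\infty\le\epsilon$.

For BBF we use the Beta priors of An's consistency experiments, with parameters $(\kappa Nb_w+1,\ \kappa N(1-b_w)+1)$, and a flat Dirichlet prior. Its prediction maximizes

$$H(z)-\kappa\sum_w\mathrm{kl}\big(b_w,(Az)_w\big),\tag{1}$$

where $\mathrm{kl}$ is the binary KL divergence and $\kappa$ is the prior strength per datapoint.

### 3.2 Fit and Sensitivity

A *label model* is any map from inputs $(\mathbf h,b)$ to labelings, for all $N$, where $b=A\eta$ for some $\eta$. It is *$\epsilon$-fitting* if its output $g$ always satisfies $\|Ag-b\|_\infty\le\epsilon$. This is weaker than closeness to $g^*$, since $\|Ag-b\|_\infty\le\mathrm{TV}(g,g^*)$.

Let $0<\delta\le1$. Two LFs are *$\delta$-near-duplicates* if they disagree on at most $\delta N$ datapoints. Each sensitivity below is the supremum of the TV distance between two outputs, over the stated pairs of inputs.

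- $S_{\rm acc}(\delta,W)$: the same $W$ LFs, with $\|b-b'\|_\infty\le\delta$.
- $S_{\rm rep}(\delta,W)$: the same $\eta$, and two lists of $W$ LFs in which $h_w$ and $h'_w$ are $\delta$-near-duplicates for each $w$.
- $S_{\rm dup}(\delta)$: the same $\eta$, and two lists of any lengths in which every LF has a $\delta$-near-duplicate in the other list.

In the last two cases, each list comes with its exact accuracies. Clearly $S_{\rm dup}(\delta)\ge S_{\rm rep}(\delta,W)$. Restricting $S_{\rm dup}$ to pure additions of LFs changes it by at most a factor of two, since one can pass through the union of the lists.

## 4 Our Proposed Method

BBF adds one penalty per LF, so repeating an LF multiplies its penalty. We pool the penalties instead. For residuals $r\in\mathbb R^W$, define

$$\Psi_\beta(r)=\frac1\beta\log\Big(\frac1W\sum_w\cosh(\beta r_w)\Big),\qquad\Psi_\infty(r)=\|r\|_\infty.$$

The *pooled model* outputs the maximizer of

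$$\Phi(z)=H(z)-\lambda\Psi_\beta(Az-b),\qquad\lambda=\frac{2\log K}{\epsilon}.\tag{2}$$

The *soft* version takes $\beta=2\log(2W)/\epsilon$, and the *hard* version takes $\beta=\infty$. The hard version is BF with a width chosen from the data. In both cases the output is the mode of a density proportional to $e^{N\Phi}$, which takes the place of BBF's modified posterior.

**Lemma 4.1.** *For both versions, $e^{N\Phi}$ is log-concave, the output $g$ lies in $\mathcal G$, and the model is $\epsilon$-fitting. If $g^*=g^{\theta^*}$ for some $\theta^*\in\mathbb R^W$, then $D(g^*,g)\le\epsilon\|\theta^*\|_1$.*

Unlike Theorem 5.3 of An [2025], this bound does not involve the fitted weights. An exact duplicate can be given weight zero in $\theta^*$, so it does not increase the bound.

## 5 Statistical Analysis

Our standing assumption for lower bounds is

$$0<\epsilon\le\frac1{160K},\qquad W\ge\max\{K,\ 64\log_2^2(1/\epsilon)\}.\tag{3}$$

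Define

$$\Gamma(\delta)=\min\Big\{1,\sqrt{\frac{\delta\log K}{\epsilon}}\Big\},\qquad\Gamma(\delta,W)=\min\Big\{\Gamma(\delta),\ \frac\delta\epsilon\sqrt{\log K\log W}\Big\}.$$

### 5.1 A Lower Bound for All Label Models

**Theorem 5.1.** *Assume (3). Every label model that is $\epsilon$-fitting on lists of $W$ LFs satisfies*

$$S_{\rm acc}(\delta,W)\ge c\,\Gamma(\delta,W),\qquad S_{\rm rep}(\delta,W)\ge c\,\Gamma(\delta,W).$$

*If it is $\epsilon$-fitting on lists of every length, then $S_{\rm dup}(\delta)\ge c\,\Gamma(\delta)$.*

In particular, editing each LF on an $\epsilon/\log K$ fraction of the data can move a constant fraction of the predicted label mass. So the limit $\epsilon\to0$, in which BBF becomes invariant to exact duplicates, makes every model arbitrarily sensitive to near-duplicates.

The bound holds even when $\delta$ is far below $\epsilon$. In that range one labeling fits both inputs, so no single pair of inputs forces the output to move. The proof therefore uses a hypercube of inputs. Each vertex determines a true labeling made of $q\asymp\log K$ majorities on $n$ bits each. Along an edge, all accuracies change by $O(\epsilon/(qn))$. Yet fitting at every vertex forces the output to move by $\Omega(1/\sqrt n)$ along an average edge.

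### 5.2 Matching Upper Bounds

**Theorem 5.2.** *Let $0<\epsilon\le1$. The hard pooled model has $S_{\rm dup}(\delta)\le\sqrt{2\delta\log K/\epsilon}$. For the soft pooled model, both $S_{\rm acc}$ and $S_{\rm rep}$ are at most $\sqrt{2\delta\log K/\epsilon}$, and*

$$S_{\rm acc}(\delta,W)\le\frac{\delta}{2\epsilon}\sqrt{\log K\log 2W},\qquad S_{\rm rep}(\delta,W)\le C\,\frac{\log K}{\epsilon}\cdot\frac\delta\epsilon\sqrt{\log K\log 2W}.$$

Since TV is at most one, the two theorems give the following.

**Corollary 5.3.** *Under (3), with infima over all $\epsilon$-fitting label models,*

$$\inf S_{\rm dup}(\delta)\asymp\Gamma(\delta),\qquad\inf S_{\rm acc}(\delta,W)\asymp\Gamma(\delta,W),$$

*up to absolute constants. Also $\inf S_{\rm rep}(\delta,W)\asymp\min\{\sqrt\delta,\delta\sqrt{\log W}\}$, with constants depending on $\epsilon$ and $K$.*

## 6 Comparison with Other Label Models

Neither BBF nor BF attains the logarithmic dependence on $W$.

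**Theorem 6.1.** *Let $K=2$ and assume (3). Let $S$ denote either $S_{\rm acc}(\delta,W)$ or $S_{\rm rep}(\delta,W)$.*

*(a) If $\kappa=\kappa(\epsilon,W)$ makes BBF $\epsilon$-fitting on lists of $W$ LFs, then*

$$S\ge c\min\Big\{1,\ \frac{\delta\sqrt W}{\epsilon\log(W/\epsilon)}\Big\}.$$

*(b) BF with width $\epsilon$ has $S\ge c\min\{1,\sqrt{\delta/\epsilon},\ \delta\sqrt W\}$.*

Letting $W\to\infty$ in (a) shows that an $\epsilon$-fitting BBF has $S_{\rm dup}(\delta)\ge c$ for every $\delta>0$. Rescaling its prior strength with the number of LFs does not help.

## 7 Limitations

Two cases remain open. For $S_{\rm rep}$, our bounds can differ by a factor of order $\log K/\epsilon$, so they are sharp in $\delta$ and $W$ but not always in $\epsilon$ and $K$. Our sharp bound on $S_{\rm dup}$ uses lists whose length is exponential in $\epsilon/\delta$. If LFs may be added but lists have length at most $W$, we only show that the optimum lies between $c\,\Gamma(\delta,W)$ and $C\,\Gamma(\delta)$.

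All our results are worst case, and we report no experiments. The upper bounds are stated for LFs that do not abstain.

## A Appendix Overview

Section B proves Lemma 4.1 and Theorem 5.2. Section C constructs the hard instance and proves Theorem 5.1. Section D proves Theorem 6.1.

## B The Pooled Model

### B.1 Proof of Lemma 4.1

The function $\Psi=\Psi_\beta$ is convex and 1-Lipschitz for $\|\cdot\|_\infty$, with $\Psi(0)=0$. It satisfies

$$\max\{0,\ \|r\|_\infty-\log(2W)/\beta\}\le\Psi(r)\le\|r\|_\infty.$$

Hence $\Phi$ is strictly concave and $e^{N\Phi}$ is log-concave. The maximizer $g$ has positive entries, because entropy has infinite slope at the boundary. With $r=Ag-b$, the first-order condition is

$$g=g^\theta\quad\text{for some }\theta\in-\lambda\,\partial\Psi(r).\tag{4}$$

This condition is also sufficient, and it implies $\|\theta\|_1\le\lambda$.

Since $\Phi(g)\ge\Phi(\eta)\ge0$, we have $\lambda\Psi(r)\le\log K$. Therefore $\|r\|_\infty\le\epsilon/2+\log(2W)/\beta\le\epsilon$.

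Direct expansion gives two identities:

$$H(z)=H(g^\theta)-\langle\theta,A(z-g^\theta)\rangle-D(z,g^\theta),\tag{5}$$

$$D(g^\theta,g^{\theta'})+D(g^{\theta'},g^\theta)=\langle\theta-\theta',A(g^\theta-g^{\theta'})\rangle.\tag{6}$$

By (4) and convexity, $\langle\theta,r\rangle\le-\lambda\Psi(r)\le0$. As $Ag^*=b$, identity (6) gives

$$D(g^*,g)\le\langle\theta-\theta^*,r\rangle\le\epsilon\|\theta^*\|_1.\qquad\square$$

### B.2 Proof of Theorem 5.2

Let $g,g'$ be the outputs on the two inputs, and put $T=\mathrm{TV}(g,g')$.

**The square-root bounds.** By (4), (5) and convexity of $\Psi$,

$$\Phi(g)-\Phi(z)\ge D(z,g)\ge2\,\mathrm{TV}(z,g)^2\quad\text{for all }z.$$

In each of the three scenarios, corresponding LFs have residuals within $2\delta$ of each other at every $z$. Hence $|\Phi-\Phi'|\le2\lambda\delta$. For $S_{\rm dup}$ this uses $\beta=\infty$, where only the set of residuals matters. Adding the displayed inequality for the two inputs gives $4T^2\le4\lambda\delta$, as claimed.

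**Changing the accuracies.** Let $\beta<\infty$. In this step $b$ and $b'$ may be arbitrary real vectors. Let $\pi$ be the distribution on $[W]\times\{\pm1\}$ with $\pi_{w,\sigma}\propto e^{\sigma\beta r_w}$. Then $\nabla\Psi(r)_w=\pi_{w,1}-\pi_{w,-1}$. Define $\pi'$ from $r'=Ag'-b'$ in the same way, and put $\xi=\|\nabla\Psi(r)-\nabla\Psi(r')\|_1$. Pinsker's inequality gives

$$\beta\langle\nabla\Psi(r)-\nabla\Psi(r'),\,r-r'\rangle=\mathrm{KL}(\pi,\pi')+\mathrm{KL}(\pi',\pi)\ge\xi^2 .$$

Since $A(g-g')=(r-r')+(b-b')$, equations (4) and (6) yield

$$4T^2\le\lambda\big(\xi\|b-b'\|_\infty-\xi^2/\beta\big)\le\tfrac14\lambda\beta\|b-b'\|_\infty^2 .$$

Thus

$$T\le\tfrac14\sqrt{\lambda\beta}\,\|b-b'\|_\infty.\tag{7}$$

Substituting $\sqrt{\lambda\beta}=2\sqrt{\log K\log2W}/\epsilon$ proves the bound on $S_{\rm acc}$.

**Replacing the LFs.** Let $\theta'$ be the weights of $g'$ for the list $\mathbf h'$. Let $\tilde g$ use the same weights with the list $\mathbf h$. At datapoint $i$, each class score changes by at most $\sum_w|\theta'_w|\mathbf 1(h_w(i)\ne h_w'(i))$. Softmax is 1-Lipschitz from the sup norm to total variation, so $\mathrm{TV}(\tilde g,g')\le\lambda\delta$.

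Set $\tilde b=A\tilde g-(A'g'-b')$. The residual of $\tilde g$ for $(\mathbf h,\tilde b)$ equals that of $g'$ for $(\mathbf h',b')$. By (4), $\tilde g$ maximizes (2) for $(\mathbf h,\tilde b)$. Moreover,

$$\|\tilde b-b\|_\infty\le\|A(\tilde g-g')\|_\infty+\|(A-A')g'\|_\infty+\|b'-b\|_\infty\le(\lambda+2)\delta.$$

Applying (7) to $g$ and $\tilde g$ gives $T\le\lambda\delta+\frac14(\lambda+2)\delta\sqrt{\lambda\beta}$. Since $\lambda,\beta\ge1$, this is at most $C\lambda\delta\sqrt{\lambda\beta}$. $\square$

## C The Lower Bound

Call a dataset *$2J$-fold* if its datapoints come in groups of $2J$ that have the same LF votes and the same true labels.

### C.1 From Close Accuracies to Near-Duplicates

**Lemma C.1.** *Let $\Delta>0$ and $J=\lceil\Delta/\delta\rceil$. Consider $W$ LFs and two hard labelings $\eta,\eta'$ on a dataset that is $2J$-fold for both, with $\|A\eta-A\eta'\|_\infty\le\Delta$. Suppose a label model's outputs on $(\mathbf h,A\eta)$ and $(\mathbf h,A\eta')$ are at TV distance at least $T$. Then $S_{\rm acc}(\delta,W)$ and $S_{\rm rep}(\delta,W)$ are both at least $\frac T4\min\{1,\delta/\Delta\}$.*

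*Proof.* For $S_{\rm acc}$, move from $\eta$ to $\eta'$ along the line segment in $J$ equal steps. Some step moves the output by at least $T/J$.

For $S_{\rm rep}$, regard hard labelings as maps to $[K]$. For each LF $h$, let

$$e=\#\{i:h(i)=\eta(i)\}-\#\{i:h(i)=\eta'(i)\}.$$

This is a multiple of $2J$, and $|e|\le\Delta N$. If $e>0$, at least $e$ datapoints have $h(i)=\eta(i)\ne\eta'(i)$. Change the vote to $\eta'(i)$ on $e/2$ of them. Treat $e<0$ symmetrically. The resulting list $\mathbf h'$ satisfies $A'\eta=A'\eta'$.

Make these changes in $J$ equal batches per LF, so each batch affects at most $\delta N$ datapoints. Go from $\mathbf h$ to $\mathbf h'$ with true labeling $\eta$, and return from $\mathbf h'$ to $\mathbf h$ with true labeling $\eta'$. At the midpoint, the two true labelings give the same input. So we have joined the two original inputs by $2J$ steps, each allowed in the definition of $S_{\rm rep}$. One step moves the output by at least $T/(2J)$. Finally, $J\le2\max\{1,\Delta/\delta\}$. $\square$

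### C.2 A Hypercube of Inputs

For $s\in\{\pm1\}^m$, let $s^k$ denote $s$ with coordinate $k$ flipped.

**Lemma C.2.** *Let $q,J\ge1$ be integers, let $n\ge1$ be odd, and put $m=qn$. Suppose that $2^q\le\min\{K,1/(160\epsilon)\}$ and $W\ge8^{m+1}\log_2(1/\epsilon)$. Then there are $W$ LFs and hard labelings $\eta^s$, for $s\in\{\pm1\}^m$, on a $2J$-fold dataset, such that:*

*(i) $\|A\eta^s-A\eta^{s^k}\|_\infty\le160\epsilon/m$ for all $s$ and $k$;*

*(ii) if labelings $g^s$ satisfy $\|Ag^s-A\eta^s\|_\infty\le\epsilon$ for all $s$, then $\mathrm{TV}(g^s,g^{s^k})\ge1/(2\sqrt n)$ for some $s$ and $k$.*

*Proof.* We use two standard facts for odd $n$. A sum of $n-1$ independent uniform signs is zero with probability at most $1/\sqrt n$. A sum of $n$ such signs has mean absolute value at least $\sqrt{n/2}$.

**Datapoints and labels.** Let $L\ge0$ be the largest integer with $2^{q+L}\le1/(160\epsilon)$. Put $a=\lceil4q\sqrt n\rceil\le5q\sqrt n$. The datapoints are $2J$ copies of each triple

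$$(v,x,\tau)\in[2^L]\times\{\pm1\}^m\times\{0,\dots,2a-1\}.$$

The symbol $\mathbb E$ denotes the average over datapoints.

Split $[m]$ into $q$ blocks of size $n$, and let $p(k)$ be the block containing $k$. Identify $2^q$ of the classes with $\{\pm1\}^q$. Put

$$Z_p=\sum_{k:\,p(k)=p}s_kx_k.$$

The labeling $\eta^s$ assigns the class $(\operatorname{sign}Z_1,\dots,\operatorname{sign}Z_q)$. It depends only on $x$, and each of the $2^q$ classes has frequency $2^{-q}$.

**The LFs.** For $t\in\{\pm1\}^m$ and $\rho\in\{0,\dots,2a-1\}$, define

$$\sigma_{t,\rho}(x,\tau)=\operatorname{sign}\Big(\langle t,x\rangle-\big((\tau+\rho)\bmod2a\big)+a-\tfrac12\Big).$$

Averaging over either $\tau$ or $\rho$ gives the same function $\varphi_t(x)$, namely $\langle t,x\rangle/a$ clipped to $[-1,1]$.

Next let $I_\ell(v)=\mathbf 1(v\le2^\ell)$. Put $u_0=I_0$, and $u_\ell=I_\ell-2I_{\ell-1}$ for $1\le\ell\le L$. These functions take values in $\{-1,0,1\}$. We have $\mathbb Eu_0=2^{-L}$ and $\mathbb Eu_\ell=0$ for $\ell\ge1$. Telescoping gives

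$$1=2^Lu_0+\sum_{\ell=1}^L2^{L-\ell}u_\ell,\tag{8}$$

and the coefficients in (8) sum to less than $2^{L+1}$.

For every $y\in\{\pm1\}^q$ and all $t,\rho,\ell$, include the LF

$$h_{y,t,\rho,\ell}(v,x,\tau)=\begin{cases}u_\ell(v)\,\sigma_{t,\rho}(x,\tau)\,y&\text{if }u_\ell(v)\ne0,\\(1,\dots,1)&\text{otherwise.}\end{cases}$$

Their number is

$$2^q\cdot2^m\cdot2a\cdot(L+1)\le4^m\cdot10m\cdot\log_2(1/\epsilon)\le8^{m+1}\log_2(1/\epsilon).$$

Pad the list to length $W$ with the constant LF $(1,\dots,1)$, whose accuracy does not depend on $s$.

**Proof of (i).** Write $\zeta^s=\eta^s_y-\eta^s_{-y}$, a function of $x$. Under $\eta^s$, the accuracy of $h_{y,t,\rho,\ell}$ is

$$2^{-q}+\tfrac12\,\mathbb E[u_\ell]\ \mathbb E[\varphi_t\zeta^s].\tag{9}$$

Only $\ell=0$ depends on $s$. Let

$$F(x)=\zeta^s(x)-\zeta^{s^k}(x)=\zeta^s(x)-\zeta^s(x^k).$$

Flipping $x_k$ changes the indicator of a given class only if two things happen. Coordinate $k$ must be pivotal in its block, and the other $q-1$ blocks must match that class. This has probability at most $2^{1-q}/\sqrt n$. Hence $\mathbb E|F|\le2^{2-q}/\sqrt n$.

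The function $F$ is odd in $x_k$, and $|\varphi_t(x)-\varphi_t(x^k)|\le2/a$. Therefore

$$|\mathbb E[\varphi_tF]|=\tfrac12\big|\mathbb E[(\varphi_t(x)-\varphi_t(x^k))F]\big|\le\frac{2^{2-q}}{a\sqrt n}\le\frac{2^{-q}}{m}.$$

So (9) changes by at most $2^{-q-L}/(2m)$. Maximality of $L$ gives $2^{-q-L}<320\epsilon$, which proves (i).

**Proof of (ii).** Fix $s$ and put $f=g^s-\eta^s$. Under any labeling $z$, the accuracies of $h_{y,t,\rho,\ell}$ and $h_{-y,t,\rho,\ell}$ differ by $\mathbb E[u_\ell\sigma_{t,\rho}(z_y-z_{-y})]$. The fit assumption therefore gives

$$\big|\mathbb E[u_\ell\,\sigma_{t,\rho}(f_y-f_{-y})]\big|\le2\epsilon.$$

Average over $\rho$ and combine the values of $\ell$ using (8). This yields

$$\big|\mathbb E[\varphi_t(f_y-f_{-y})]\big|\le2^{L+2}\epsilon\quad\text{for all }t,y.\tag{10}$$

Both operations are identities at each datapoint. So (10) holds however $g^s$ depends on $v$, $\tau$ and the copy index.

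Define $t(y)_k=y_{p(k)}s_k$, and let $Z_y=\langle t(y),x\rangle=\sum_py_pZ_p$. Note that $\varphi_{t(-y)}=-\varphi_{t(y)}$. Summing (10) over $y$ with $t=t(y)$ gives

$$\Big|\mathbb E\sum_y\varphi_{t(y)}f_y\Big|\le2^{q+L+1}\epsilon\le\frac1{80}.\tag{11}$$

We now remove the clipping. Let $M=\sum_p|Z_p|=\max_y|Z_y|$. Then $\mathbb EM\ge q\sqrt{n/2}$ and $\mathbb EM^2\le q^2n$. At every datapoint,

$$|Z_y-a\varphi_{t(y)}|\le(M-a)_+\le\frac{M^2}{4a},\qquad\sum_y|f_y|\le2,\qquad\sum_yZ_y\eta^s_y=M.$$

Together with (11), these give

$$\mathbb E\sum_yZ_y\,g^s_y\ \ge\ q\sqrt{n/2}-\frac{q^2n}{2a}-\frac a{80}\ \ge\ q\sqrt n\Big(\frac1{\sqrt2}-\frac18-\frac1{16}\Big)\ \ge\ \frac{q\sqrt n}2.\tag{12}$$

The left side of (12) equals $\sum_ks_k\,\mathbb E[x_k\sum_yy_{p(k)}g^s_y]$. Average this over uniform $s$, pairing $s$ with $s^k$ in the $k$th term. That term becomes

$$\tfrac12\,\mathbb E_s\Big[s_k\,\mathbb E\Big[x_k\sum_yy_{p(k)}\big(g^s_y-g^{s^k}_y\big)\Big]\Big]\le\mathbb E_s\,\mathrm{TV}(g^s,g^{s^k}).$$

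Thus $\sum_k\mathbb E_s\mathrm{TV}(g^s,g^{s^k})\ge q\sqrt n/2$. There are $qn$ terms, which proves (ii). $\square$

### C.3 Proof of Theorem 5.1

Let $m_0=\lfloor\log_8\sqrt W\rfloor$. By (3), we have $m_0\ge2$ and $m_0\ge\frac1{12}\log_2W$. Also,

$$8^{m_0+1}\log_2(1/\epsilon)\le8\sqrt W\log_2(1/\epsilon)\le W.$$

Take $q=\min\{\lfloor\log_2K\rfloor,m_0\}$. Since $W\ge K$, we have $q\ge\frac1{12}\log_2K$. Let $n$ be the largest odd integer not exceeding

$$n_0=\max\Big\{1,\ \min\Big\{\frac{m_0}q,\ \frac{\epsilon}{\delta q}\Big\}\Big\}.$$

Then $n\ge n_0/3$ and $qn\le m_0$, so Lemma C.2 applies. Use it with $\Delta=160\epsilon/(qn)$ and $J=\lceil\Delta/\delta\rceil$, taking $g^s$ to be the model's output on $(\mathbf h,A\eta^s)$. By Lemma C.1, both sensitivities are at least

$$\frac18\min\Big\{\frac1{\sqrt n},\ \frac{\delta q\sqrt n}{160\epsilon}\Big\}\ \ge\ c\min\Big\{1,\ \sqrt{\frac{\delta q}\epsilon},\ \frac\delta\epsilon\sqrt{qm_0}\Big\}.$$

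This is at least a constant times $\Gamma(\delta,W)$. For $S_{\rm dup}$, choose $W$ so large that $\Gamma(\delta,W)=\Gamma(\delta)$. $\square$

## D BBF and BF

Throughout this section $K=2$. Theorem 5.1 already gives $S\ge c\min\{1,\delta/\epsilon\}$ for every $\epsilon$-fitting model.

### D.1 Proof of Theorem 6.1(a)

We first show that fitting requires a strong prior. Apply Lemma C.2 with $q=n=1$, so that $a=4$. By (9), only the 32 LFs with $\ell=0$ can have accuracy different from $1/2$, and they differ from it by at most $2^{-L-1}$.

Since $\mathrm{kl}(b,\frac12)\le4(b-\frac12)^2$, the uniform labeling $\bar z$ has objective (1) at least $\log2-32\kappa4^{-L}$. Each BBF output $g^s$ therefore satisfies

$$2\,\mathrm{TV}(g^s,\bar z)^2\le D(g^s,\bar z)=\log2-H(g^s)\le32\kappa4^{-L}.$$

By Lemma C.2(ii), the two outputs are at distance at least $1/2$. Hence $8\sqrt\kappa\,2^{-L}\ge1/2$. As $2^L>1/(640\epsilon)$, we obtain $\sqrt\kappa\ge1/(C_1\epsilon)$ with $C_1=10240$.

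Now suppose that every LF in a list appears at least $k$ times. Compare (1) at BBF's output and at $\eta$, using $\mathrm{kl}(b,b')\ge2(b-b')^2$. Every residual $r$ satisfies $2\kappa kr^2\le\log2$. So the fit error is at most $\epsilon_1=C_1\epsilon/\sqrt k$.

Put $W_1=\lceil64\log_2^2(W/\epsilon)\rceil$ and $k=\lfloor W/W_1\rfloor$. If $k<C_1^2$, then $\sqrt W/\log(W/\epsilon)\le C$, and the general bound suffices. Otherwise $\epsilon/W\le\epsilon_1\le\epsilon$, so the pair $(\epsilon_1,W_1)$ satisfies (3).

Define a model on $W_1$ LFs by repeating its list cyclically to length $W$ and running BBF. This model is $\epsilon_1$-fitting, and its sensitivities are at most those of BBF. Theorem 5.1 gives $S\ge c\min\{1,\delta/\epsilon_1\}$, which is the claim. $\square$

### D.2 Proof of Theorem 6.1(b)

If $W<64/\epsilon^2$, the general bound suffices. Assume otherwise. We show that BF's output is nearly determined by a short sublist, which lets us shrink the instance of Lemma C.2.

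Identify a labeling with its vector of probabilities for class $+1$, and view each LF as a vector in $\{\pm1\}^N$. Use the inner product and Euclidean norm given by averaging over datapoints. Then $(Az)_w$ equals $\langle h_w,z\rangle$ plus a constant. The entropy $H$ is 4-strongly concave, and $\mathrm{TV}(z,z')\le\|z-z'\|_2$.

Let $g$ be BF's output on any list, and write $r(z)=Az-b$. The constraints are strictly feasible, so there are multipliers $\theta$ with

$$\nabla H(g)=-\sum_w\theta_wh_w,\qquad\theta_wr_w(g)=-\epsilon|\theta_w|.$$

Thus $g$ maximizes $H(z)+\sum_w\theta_wr_w(z)$. Comparing with $\eta$ gives $\|\theta\|_1\le(\log2)/\epsilon\le1/\epsilon$.

Sample $k$ LFs independently, with probabilities proportional to $|\theta_w|$. Give each draw the weight $\operatorname{sign}(\theta_w)\|\theta\|_1/k$, and call the resulting vector $\hat\theta$. If $\theta=0$, take $\hat\theta=0$. By a variance calculation, some outcome satisfies

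$$\Big\|\sum_w(\hat\theta_w-\theta_w)h_w\Big\|_2\le\frac1{\epsilon\sqrt k}.$$

Let $\hat g$ be BF's output on any sublist containing the sampled LFs, and put $d=\hat g-g$. Since $g$ is feasible for the sublist, $H(\hat g)\ge H(g)$. Since $\hat g$ satisfies the sampled constraints, $\sum_w\hat\theta_w\langle h_w,d\rangle\ge0$. Strong concavity now gives

$$0\le-\sum_w\theta_w\langle h_w,d\rangle-2\|d\|_2^2\le\Big\langle\sum_w(\hat\theta_w-\theta_w)h_w,\ d\Big\rangle-2\|d\|_2^2 .$$

Hence $\mathrm{TV}(g,\hat g)\le1/(2\epsilon\sqrt k)$.

Let $n$ be the largest odd integer not exceeding $\max\{1,\min\{\epsilon^2W/64,\ \epsilon/\delta\}\}$. Apply Lemma C.2 with $q=1$, as many LFs as it requires, $\Delta=160\epsilon/n$ and $J=\lceil\Delta/\delta\rceil$. It gives two inputs whose BF outputs are at distance at least $1/(2\sqrt n)$.

Sample $k=\lfloor W/2\rfloor\ge16n/\epsilon^2$ LFs for each input, and keep their union. Pad this sublist to length $W$ with repeats, which do not affect BF. Each output moves by at most $1/(8\sqrt n)$, so the new outputs are at distance at least $1/(4\sqrt n)$. Lemma C.1 gives

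$$S\ge\frac1{16}\min\Big\{\frac1{\sqrt n},\ \frac{\delta\sqrt n}{160\epsilon}\Big\}\ge c\min\Big\{1,\ \sqrt{\delta/\epsilon},\ \delta\sqrt W\Big\}.\qquad\square$$
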